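# Characterization of Boosting for Finite Loss Languages and the Undecidability of Boostability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In binary classification, every error guarantee below 1/2 can be boosted to zero. We determine what replaces this rule when an example is a loss on the labels of several points, as in ranking and clustering. We assume finitely many labels and finitely many bounded loss functions. The model is realizable and distribution-free, and each target specifies which examples may occur. To the losses we attach a closed set of game values, called the *spectrum*. We prove that, in the worst case over learning problems, an error guarantee $\epsilon$ can be boosted exactly to the largest point of the spectrum that does not exceed $\epsilon$. Whenever any improvement is possible, the optimum is attained by multiplicative weights, an additive vote, and a fixed randomized rule for reading the vote. For rational inputs, it is decidable whether $\epsilon$ can be boosted to a prescribed smaller error. However, deciding whether $\epsilon$ can be improved at all is equivalent to the halting problem, even when every loss involves at most two points.

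**Keywords:** Boosting · Weak Learnability · Multiplicative Weights · Undecidability.

## 1 Introduction

A uniqueness theorem for an algorithm can say that no other algorithm has the same form. It can also say that no other algorithm achieves more. Alabdulmohsin [1] proved a theorem of the first kind for boosting: three axioms on re-weighting and combining force exponential losses and the multiplicative weight update. His theorem holds in the general setting of learning [19], in which an example is simply a loss function. It makes no assumption on the base learner, and he remarked that weak learnability may not even be definable in that generality. This leaves three questions open. Which learners can be improved? By how much? And is anything lost by insisting on multiplicative weights and additive aggregation?

For losses that involve a single point, the answers are known. Schapire [18] showed that any error below 1/2 can be boosted to zero in binary classification, and AdaBoost [9] does so with multiplicative weights. With more labels, there are thresholds at $1/2, 2/3, 3/4,\ldots$ [6]. The closest result to ours is due to Bressan et al. [4]. For every cost matrix, they found finitely many thresholds, each the value of a zero-sum game, such that a guarantee between two thresholds can be boosted to the lower one. The same authors have since characterized the boostable sets of false-positive and false-negative guarantees in binary classification [5].

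Much less is known when an example involves several points. Makhija and Saket [15] constructed collections of two-point bags on which every re-weighting admits a weak classifier, although no labeling is accurate. These collections are not realizable, and they do not yield a general criterion.

In this paper, we answer the three questions for the following part of the general setting.

**Definition 1 (Loss Language).** *Let $\mathcal Y$ be a finite set of labels. A loss language $\Gamma$ is a finite nonempty set of functions $l:\mathcal Y^k\to[0,1]$, of arities $1\le k\le r$, each with minimum $0$. An example is a tuple $z=(l;x_1,\ldots,x_k)$, where $l\in\Gamma$ and the points $x_j$ are distinct. Its loss on a labeling $h$ is $z(h)=l(h(x_1),\ldots,h(x_k))$.*

This covers cost-sensitive classification, regression on a finite grid, ranking with finitely many grades, clustering with a bounded number of clusters, and learning from bags of bounded size. Our results concern realizable problems in which a target specifies the examples that may occur, and "can be boosted" refers to all such problems over $\Gamma$.

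1. An error guarantee $\epsilon$ can be boosted to the largest point of the *spectrum* of $\Gamma$ that is at most $\epsilon$, and no further. Whenever this is an improvement, multiplicative weights and additive voting attain it (Theorem 1).
2. For rational inputs, an algorithm decides whether $\epsilon$ can be boosted to a given $a<\epsilon$ (Theorem 2).
3. No algorithm decides whether $\epsilon$ can be boosted to *some* $a<\epsilon$, even for rational losses on at most two points (Theorem 3).

Thus weak learnability has an exact definition in this setting, but that definition cannot be tested. Learnability is known to be independent of set theory for certain infinite problems [3]. Here, the input is only a finite table of rational numbers.

We borrow several tools. Lemma 1 cuts at a random radius, as in graph decompositions [12]. Lemma 2 is a quantitative form of the sparse incomparability lemma [7, 8]. The role of trees and of local distributions is familiar from constraint satisfaction [11, 17]. Lemma 5 uses the standard analyses of multiplicative weights [9] and sample compression [13]. Theorem 3 stores counters as powers of two, as is done for hybrid automata [10], and uses threshold rounding [14].

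## 2 The Boosting Framework

### 2.1 Informal Description

The threshold 1/2 can be explained by two contradictory examples, which assign opposite labels to one point. A fair coin has error 1/2 under every weighting of this pair, and nothing does better under the uniform weighting. In the same way, every finite set of examples defines its own level of random guessing. With losses on tuples, contradictions can be arbitrarily large, so there may be infinitely many such levels. We will see that they are the only obstacles to boosting.

It is less clear that voting should suffice. The votes received by individual points do not record how their labels were correlated. For instance, two points may each receive evenly split votes whether they were always clustered together or always separated. We will show that the lost information is never needed when boosting is possible.

### 2.2 Formal Definitions

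**Definition 2 (Problem and Learner).** *A problem over $\Gamma$ consists of a countable set $\mathcal X$ of points and a family of targets. A target is a set of examples on $\mathcal X$ that all have zero loss under some common labeling. A distribution $\mathcal D$ is admissible if it is supported on one target. Write $L_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,z(h)$. A learner $A$ maps a sample and a random seed to a labeling of $\mathcal X$. It is an $\epsilon$-learner if*
$$\limsup_{m\to\infty}\ \sup_{\mathcal D\text{ admissible}}\ \mathbb E_{S\sim\mathcal D^m}\,L_{\mathcal D}(A(S))\le\epsilon ,$$
*where the expectation includes the seed.*

As with partial concept classes [2], a target need not contain every example that its labeling satisfies. Every re-weighting of a training sample is admissible.

**Definition 3 (Boostability).** *We say that $\epsilon\in[0,1]$ can be boosted to $a$ if every problem over $\Gamma$ that has an $\epsilon$-learner also has an $a$-learner. We call $\epsilon$ boostable if this holds for some $a<\epsilon$.*

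Definition 3 places no restriction on the improved learner, which may know the problem and use unlimited computation. We will compare it with a very restricted procedure.

Let $\Delta$ be the set of distributions on $\mathcal Y$, and let $\Delta_q$ consist of those whose entries are multiples of $1/q$. Fix a rounding map $p\mapsto[p]$ from $\Delta$ to $\Delta_q$ that moves each $p$ by at most $|\mathcal Y|/q$ in total variation. A *decoder* is a map $\rho:\Delta_q\to\Delta$.

**Definition 4 (Voting Procedure).** *The parameters are $\gamma\in(0,1]$, positive integers $q$ and $s$, and a distribution $\nu$ on decoders. Given a base learner and examples $z_1,\ldots,z_m$ with $m\ge2$, let $w_1$ be uniform and let $T=\lceil 2\gamma^{-2}\ln m\rceil$. In round $t=1,\ldots,T$:*

1. *Run the base learner on $s$ examples drawn independently from $w_t$. Repeat with fresh randomness until its output $h_t$ satisfies $\sum_i w_t(i)z_i(h_t)\le\epsilon+2\gamma$. After $m$ failed attempts, abort and return any labeling.*
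2. *Set $w_{t+1}(i)\propto w_t(i)\exp\{\gamma z_i(h_t)\}$.*

*Let $\mathbf h(x)=\frac1T\sum_t\delta_{h_t(x)}\in\Delta$ be the vote at $x$, where $\delta_y$ is the point mass at $y$. Draw $\rho\sim\nu$, and label each point $x$ independently according to $\rho([\mathbf h(x)])$.*

The update has the form singled out in [1], with additive maps $h\mapsto\gamma z_i(h)$ extended to formal sums of labelings.

## 3 Spectral Characterization

### 3.1 The Spectrum

**Definition 5 (Value and Spectrum).** *A system is a finite set $I$ of examples, not necessarily realizable. Its value is*
$$v(I)=\max_w\min_h\sum_{z\in I}w(z)z(h)=\min_\mu\max_{z\in I}\mathbb E_{h\sim\mu}\,z(h),\tag{1}$$
*where $w$ ranges over distributions on $I$ and $\mu$ over distributions on labelings. We set $v(\emptyset)=0$. The spectrum $\Sigma$ of $\Gamma$ is the closure of the set of all values. For $t\ge0$, let*
$$\beta(t)=\max\big(\Sigma\cap[0,t]\big).$$
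*A gap is an interval $(a,b)$ that is disjoint from $\Sigma$ and has endpoints $a<b$ in $\Sigma$.*

The second equality in (1) is the minimax theorem.

A *homomorphism* $J\to I$ is a map on points that sends each example of $J$ to an example of $I$ with the same loss function. If one exists, then $v(J)\le v(I)$, because an optimal $\mu$ for $I$ can be pulled back to $J$. In particular, passing to a subsystem cannot increase the value.

### 3.2 Proof of Attainability

Systems of positive value are contradictory. Nevertheless, their values obstruct learning in realizable problems, because a learner cannot tell which part of a contradiction it will be tested on.

**Proposition 1.** *For every $a\in\Sigma$, some problem over $\Gamma$ has an $a$-learner but no $a'$-learner with $a'<a$.*

*Proof.* Choose nonempty systems $I_n$ with $v(I_n)\to a$. For each $n$, create $n$ copies of the point set of $I_n$, called the blocks of level $n$. All blocks are disjoint. A target consists of a level $n$ and one example of $I_n$ in each block of that level. Such a set is realizable, since its examples share no points and every loss has a zero.

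Consider the following learner, which reads $n$ from its sample. If $n\le\sqrt m$, it returns a labeling with zero loss on the sample. Its expected risk is then at most
$$\sum_z\mathcal D(z)(1-\mathcal D(z))^m\le n/m\le m^{-1/2}.$$
If $n>\sqrt m$, it draws a labeling from an optimal $\mu$ for $I_n$ and uses it in every block of level $n$. Its expected risk is then at most $v(I_n)$. Hence it is an $a$-learner.

Now fix any learner and any $m$. At level $n$, draw the example of each block independently from an optimal $w$ for $I_n$, and let $\mathcal D$ be uniform on the resulting target. The block of a test example is absent from the sample with probability at least $1-m/n$. In that event, the example in this block has law $w$ and is independent of the learner's output, so its expected loss is at least $v(I_n)$. Some target therefore forces an expected risk of at least $(1-m/n)v(I_n)$. Letting $n\to\infty$ gives the lower bound $a$. □

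## 4 Implications of a Gap

We now show that a gap has a strong structural consequence: finitely many trees determine on which side of it a system lies.

Two examples are *adjacent* if they share a point. The *ball* $B_R(z)$ in a system consists of the examples within $R$ adjacency steps of $z$. A *cycle of length* $k\ge2$ consists of distinct examples $z_1,\ldots,z_k$ and distinct points $x_1,\ldots,x_k$ such that $x_j$ occurs in both $z_j$ and $z_{j+1}$, with indices modulo $k$. A *tree* is a connected system without cycles. By breadth-first search, if a system has no cycle of length at most $2R+1$, then all of its balls of radius $R$ are trees.

**Lemma 1.** *For every system $J$, example $z\in J$, and integer $R\ge1$,*
$$v(J)\le\max\{v(B_R(z)),\,v(J\setminus\{z\})\}+1/R .$$

*Proof.* Draw $h$ and $h'$ from optimal distributions for $B_R(z)$ and $J\setminus\{z\}$, respectively. Independently, draw $k$ uniformly from $\{0,\ldots,R-1\}$. Use $h$ on the points of $B_k(z)$ and $h'$ elsewhere.

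An example at distance at most $k$ from $z$ is labeled entirely by $h$. An example at distance at least $k+2$ is labeled entirely by $h'$. A fixed example is at distance exactly $k+1$ with probability at most $1/R$, and its loss is then at most 1. □

**Lemma 2.** *For every system $I$, integer $g$, and $\eta>0$, there is a system $I'$ that has a homomorphism to $I$, has no cycle of length at most $g$, and satisfies $v(I')\ge v(I)-\eta$.*

*Proof.* We may assume that $v(I)>\eta$. Let $V$ be the point set of $I$, and let $w$ be optimal in (1). Fix an integer $C>2|V|\ln|\mathcal Y|/\eta^2$. Make $Cn$ independent draws of examples on $V\times[n]$ as follows. Draw $(l;x_1,\ldots,x_k)$ from $w$, and replace each $x_j$ by $(x_j,i_j)$, where the $i_j$ are independent and uniform in $[n]$. Projection to $V$ is a homomorphism.

Fix a labeling $h$ of $V\times[n]$. The expected loss of one draw equals the expected $w$-loss of the labeling $x\mapsto h(x,i_x)$, with independent uniform indices $i_x$. It is therefore at least $v(I)$. By Hoeffding's inequality, the probability that some labeling has average loss below $v(I)-\eta/2$ is at most
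$$|\mathcal Y|^{|V|n}e^{-Cn\eta^2/2},$$
which tends to zero.

A cycle of length $k$ requires $k$ coincidences between disjoint pairs of independent indices. The expected number of such cycles is thus at most $(Cn)^k(r^2/n)^k$, which does not depend on $n$. With probability tending to one, there are at most $\sqrt n$ cycles of length at most $g$. Delete one draw from each. For large $n$, every labeling still has average loss at least $v(I)-\eta$ on the remaining draws, which form $I'$. □

**Lemma 3.** *Let $(a,b)$ be a gap. There is a finite set $\mathcal T$ of trees, each of value at least $b$, such that every system $I$ with $v(I)>a$ receives a homomorphism from a member of $\mathcal T$. Moreover, $b$ is the value of a tree.*

*Proof.* Fix an integer $R>1/(b-a)$, and let $v(I)>a$. By Lemma 2, there is a system $I'\to I$ with $v(I')>a$ and no cycle of length at most $2R+1$. Let $J\subseteq I'$ be minimal subject to $v(J)>a$. Because $(a,b)$ is a gap, we have $v(J)\ge b$.

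Choose $z\in J$. If the ball $B_R(z)$ in $J$ were a proper subsystem, then minimality and Lemma 1 would give $v(J)\le a+1/R<b$. Hence $J=B_R(z)$, and $J$ is a tree.

Root $J$ at $z$. A branch at a point consists of one child example of that point together with all its descendants. No point has two isomorphic branches. Otherwise, folding one onto the other would be a homomorphism from $J$ to a proper subsystem, whose value would be at least $v(J)$.

Since $\Gamma$ is finite, induction on the height shows that, up to isomorphism, only finitely many rooted trees of radius at most $R$ have no repeated branches. Let $\mathcal T$ consist of those whose value is at least $b$. This proves the first claim.

Finally, $b$ is the infimum of the values that exceed $a$. Each of those values is at least $\min_{J\in\mathcal T}v(J)$, which is itself at least $b$. Hence this minimum equals $b$. □

Lemma 3 explains why correlations can be forgotten: on a tree, any consistent local distributions can be glued together.

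A *profile* is a tuple $\pi=(l;p_1,\ldots,p_k)$ with $l\in\Gamma$ and $p_j\in\Delta$. Its *cost* is the least expectation of $l$ over joint distributions with marginals $p_1,\ldots,p_k$. Moving one marginal by $\eta$ in total variation changes the cost by at most $\eta$, as a maximal coupling shows.

Let $\Pi(t,q)$ be the finite set of profiles that have entries in $\Delta_q$ and cost at most $t$. For such a profile and a decoder $\rho$, write
$$\pi(\rho)=\mathbb E\,l(y_1,\ldots,y_k),\qquad\text{where the } y_j\sim\rho(p_j)\text{ are independent.}$$

**Definition 6 (Decodability).** *The triple $(t,q,a)$ is decodable if, for every distribution $w$ on $\Pi(t,q)$, some decoder $\rho$ satisfies $\sum_\pi w(\pi)\pi(\rho)\le a$.*

The vectors $(\pi(\rho))_\pi$ form a compact subset of a finite-dimensional space, so their convex hull is compact. By the minimax theorem, decodability therefore provides a finitely supported distribution $\nu$ such that
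$$\mathbb E_{\rho\sim\nu}\,\pi(\rho)\le a\qquad\text{for all }\pi\in\Pi(t,q).\tag{2}$$

**Lemma 4.** *If $t\ge0$ and $t\notin\Sigma$, then $(t,q,\beta(t))$ is decodable for every $q$.*

*Proof.* Put $a=\beta(t)$. For $N\ge r$, define a system $U_N$ on $\Delta_q\times[N]$. It contains the example $(l;(p_1,i_1),\ldots,(p_k,i_k))$ whenever $(l;p_1,\ldots,p_k)\in\Pi(t,q)$ and the indices $i_j$ are distinct.

Suppose that $v(U_N)>a$. Then $t$ lies in a gap $(a,b)$, and Lemma 3 gives a tree $J\to U_N$ with $v(J)\ge b$. The homomorphism assigns a distribution $p_x\in\Delta_q$ to each point of $J$. For each example of $J$, choose a joint distribution that has these marginals and expected loss at most $t$.

Sample the labels of a root example, and then move outward. Each new example has exactly one labeled point, and we sample its other labels conditionally on that one. Every example receives its chosen joint distribution. Thus $v(J)\le t<b$, a contradiction. We conclude that $v(U_N)\le a$.

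Given $w$, weight $U_N$ by drawing a profile from $w$ and drawing distinct indices uniformly. Some labeling $h$ has weighted loss at most $a$. Let $\rho_N(p)$ be the law of $h(p,i)$ for uniform $i\in[N]$. Independent indices fail to be distinct with probability at most $r^2/N$, so
$$\sum_\pi w(\pi)\pi(\rho_N)\le a+r^2/N.$$
Any limit point of the decoders $\rho_N$ has the required property. □

**Lemma 5.** *Suppose that $\gamma\in(0,1]$, $q\ge r|\mathcal Y|/\gamma$, and $(\epsilon+4\gamma,q,a)$ is decodable. Let $\nu$ satisfy (2). Given an $\epsilon$-learner, choose $s$ such that its expected risk on $s$ examples is at most $\epsilon+\gamma$ for all admissible distributions. Then the voting procedure makes $O(\log m)$ calls in expectation and has expected risk at most $a+O(s\log^2m/m)$. The implied constants depend only on $\gamma$.*

*Proof.* Each $w_t$ is admissible. By Markov's inequality, an attempt succeeds with probability at least $\gamma/(\epsilon+2\gamma)\ge\gamma/3$. Hence the expected number of calls is at most $3T/\gamma$, and the procedure aborts with probability at most $T(1-\gamma/3)^m$.

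Suppose that it does not abort. For each $i$, telescoping and Hoeffding's lemma give
$$\gamma\sum_t z_i(h_t)-\ln m\ \le\ \sum_t\ln\sum_jw_t(j)e^{\gamma z_j(h_t)}\ \le\ T\big(\gamma(\epsilon+2\gamma)+\gamma^2/8\big).$$
By the choice of $T$, no training example belongs to the set
$$B=\Big\{z:\ \tfrac1T\textstyle\sum_tz(h_t)>\epsilon+3\gamma\Big\}.$$

Next, we bound $\mathcal D(B)$. We may assume that $m>2sT$, since the claimed bound is otherwise trivial. Fix in advance the seeds of the base learner for all $mT$ possible attempts. Each $h_t$ is then described by $s$ sample indices and an attempt number, so $B$ has at most $m^{(s+1)T}$ descriptions. For a fixed description, $B$ is independent of at least $m-sT$ training examples. Put
$$\eta=\frac{((s+1)T+1)\ln m}{m-sT}.$$
The probability that some description gives a set of measure greater than $\eta$ that misses the sample is at most $m^{(s+1)T}e^{-\eta(m-sT)}=1/m$.

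Finally, let $z=(l;x_1,\ldots,x_k)\notin B$. For a uniformly random round $t$, the tuple $(h_t(x_1),\ldots,h_t(x_k))$ has marginals $\mathbf h(x_j)$ and expected loss at most $\epsilon+3\gamma$. Rounding the marginals increases the cost by at most $r|\mathcal Y|/q\le\gamma$. The rounded profile therefore belongs to $\Pi(\epsilon+4\gamma,q)$. By (2), the final labeling has expected loss at most $a$ on $z$.

Altogether, the expected risk is at most $a+\eta+1/m+T(1-\gamma/3)^m$. □

We can now state the characterization.

**Theorem 1.** *Let $\Gamma$ be a loss language and let $\epsilon\in[0,1]$.*

1. *The guarantee $\epsilon$ can be boosted to $a$ if and only if $a\ge\beta(\epsilon)$. In particular, $\epsilon$ is boostable if and only if $\epsilon\notin\Sigma$.*
2. *If $\epsilon$ is boostable, then there are $\gamma$, $q$, and a finitely supported $\nu$, depending only on $\Gamma$ and $\epsilon$, for which the voting procedure turns every $\epsilon$-learner into a $\beta(\epsilon)$-learner. With $s$ as in Lemma 5, it makes $O(\log m)$ expected calls and has expected risk at most $\beta(\epsilon)+O(s\log^2m/m)$.*

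*Proof.* [Proof of Necessity]: Apply Proposition 1 to $\beta(\epsilon)\in\Sigma$. The resulting problem has an $\epsilon$-learner, but no learner with a guarantee below $\beta(\epsilon)$.

[Proof of Sufficiency]: If $\epsilon\in\Sigma$, then $\beta(\epsilon)=\epsilon$ and there is nothing to prove. Otherwise, since $\Sigma$ is closed, we can choose $\gamma\in(0,1]$ such that $[\epsilon,\epsilon+4\gamma]$ is disjoint from $\Sigma$. Then $\beta(\epsilon+4\gamma)=\beta(\epsilon)$. Take $q=\lceil r|\mathcal Y|/\gamma\rceil$ and apply Lemmas 4 and 5. □

Three examples illustrate the possibilities.

*Losses on one point.* Here a system splits into independent systems on single points, and its value is the largest of their values. Hence $\Sigma$ is finite, with one game for each subset of $\Gamma$. For the 0-1 loss with $K$ classes, we obtain $\Sigma=\{1-1/k:1\le k\le K\}$. This is the situation of [4, 6, 18].

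*Clustering.* Take $K\ge2$ labels and the losses $\mathbb 1[y\ne y']$ and $\mathbb 1[y=y']$. Placing both on one pair gives the value 1/2. No value is larger, because a suitable mixture of a constant labeling and a uniformly random labeling separates every pair with probability 1/2. Every tree has value zero, so Lemma 3 rules out all gaps. Thus $\Sigma=[0,1/2]$, and no guarantee in this range is boostable. For two labels, the instances of [15] already give a dense set of values.

*Two grades with comparisons.* Take $\mathcal Y=\{0,1\}$ and the losses $\mathbb 1[y\neq1]$, $\mathbb 1[y\ne0]$, and $\mathbb 1[y>y']$. A system is contradictory exactly when a chain of comparisons leads from a point required to be 1 to a point required to be 0. If a shortest such chain has $k$ examples, counting its two ends, then the value is at least $1/k$. Conversely, draw $j$ uniformly from $\{0,\ldots,k-1\}$, and assign 1 exactly to the points forced to be 1 by a chain of at most $j$ examples. Each example is violated for at most one $j$. Hence $\Sigma=\{0\}\cup\{1/k:k\ge2\}$, which has infinitely many gaps.

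## 5 Implications for Decidability

In this section, a language is given by its label set and by explicit tables of rational losses.

**Theorem 2.** *There is an algorithm that, given a rational loss language and rationals $0\le a<\epsilon\le1$, decides whether $\epsilon$ can be boosted to $a$.*

*Proof.* Run two searches in parallel.

The first tries $\gamma=1,1/2,1/3,\ldots$, with $q=r|\mathcal Y|/\gamma$, and tests whether $(\epsilon+4\gamma,q,a)$ is decodable. The set $\Pi(\epsilon+4\gamma,q)$ can be computed by linear programming. Decodability is then a first-order sentence over the real field, so it is decidable by Tarski's theorem [20]. If a test succeeds, the answer is yes by Lemma 5. Conversely, if the answer is yes, then $\beta(\epsilon)\le a<\epsilon$, and a test succeeds for small $\gamma$ by Lemma 4.

The second search enumerates systems, computes their values by linear programming, and looks for a value in $(a,\epsilon]$. If it finds one, the answer is no by Theorem 1. Conversely, suppose that $\beta(\epsilon)>a$ but no value lies in $(a,\epsilon]$. Then $\Sigma$ is disjoint from $(a,\epsilon)$, so $\beta(\epsilon)=\epsilon$ is the right endpoint of a gap. By Lemma 3, it is the value of a tree, a contradiction.

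Hence one of the two searches terminates, with the correct answer. □

If the target error is not prescribed, the situation changes.

**Theorem 3.** *Given a rational loss language $\Gamma$ and a rational $\epsilon$, it is undecidable whether $\epsilon$ is boostable. More precisely, this problem is many-one equivalent to the halting problem, even when all losses have arity at most two.*

*Proof.* Boostability is recursively enumerable, since we can apply Theorem 2 to each rational $a\in[0,\epsilon)$ in turn.

For hardness, we use deterministic two-counter machines. An instruction either increments a counter and changes state, or branches on whether a counter is zero and decrements it if it is not. Deciding whether such a machine halts from zero counters is complete for the recursively enumerable sets [16]. We construct $\Gamma$ and $\epsilon$ such that the machine halts if and only if $\epsilon\notin\Sigma$. The main difficulty is that *every* system contributes to $\Sigma$, including those that omit or splice together parts of a computation.

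[Encoding the Machine]: Write the counters as $n_1-n_3$ and $n_2-n_3$, where $n_1,n_2,n_3$ start at zero. To increment counter $j\in\{1,2\}$, increase $n_j$ by one. To decrement it, increase both $n_3$ and $n_{3-j}$ by one. Encode the configuration at time $t$ by
$$\xi^t=\big(2^{-t},\,2^{-n_1},\,2^{-n_2},\,2^{-n_3},\ \text{indicator vector of the state}\big)\in[0,1]^d .$$
The first four coordinates are numbered $0,1,2,3$. Note that $n_j\le t$.

An increment instruction gives one *transition*, and a branching instruction gives two. For each transition $\tau$, we define functions $F_\tau$ and $G_\tau$ of $u,u^+\in\mathbb R^d$. The vector $u^+$ is meant to equal $u/2$.

- Coordinate 0 of $F_\tau(u,u^+)\in\mathbb R^d$ is $u_0^+$. Coordinate $j\in\{1,2,3\}$ is $u_j^+$ if $\tau$ increases $n_j$, and $u_j$ otherwise. The remaining coordinates indicate the new state.
- The guard $G_\tau(u,u^+)$ is $|u_\alpha-1|$, where $\alpha$ is the coordinate of the old state. For the zero branch on counter $j$, we add $|u_j-u_3|$. For the nonzero branch, we add $\max\{u_j-u_3^+,0\}$.

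Put
$$M_\tau(u,u^+,u')=\|u'-F_\tau(u,u^+)\|_1+G_\tau(u,u^+).$$
This is a sum of at most $d+2$ terms, and it is 2-Lipschitz in $(u,u^+)$ for the $\ell_1$ norm.

Call $\tau$ *correct at time $t$* if the machine executes it then. No transition is correct at the halting time. If $\tau$ is correct, then $M_\tau(\xi^t,\xi^t/2,u')=\|u'-\xi^{t+1}\|_1$. Otherwise the guard is at least $2^{-t-1}$, so
$$M_\tau(\xi^t,\xi^t/2,u')\ge|u'_0-2^{-t-1}|+2^{-t-1}.\tag{3}$$

[Constructing the Losses]: Let $\Omega=[-1,2]^{3d}\times[-1,0]$, and let $\mathcal Y$ be its set of integer points. For $(u,u^+,u^-,e)\in\Omega$, define
$$E=e+u_0/8,\qquad W=\sum_i(u_i^+-u_i^-).$$
Thus $E\le u_0/8$ always holds. The quantity $E$ is an error allowance that shrinks with the clock $u_0$. With $K=6d+16$, we introduce the following *penalties*, in which primes refer to a second point:
$$\begin{aligned}
\text{start:}&\quad \|u-\xi^0\|_1-E,\\
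\text{halving, two for each }i:&\quad u_i/2-u_i^+\quad\text{and}\quad u_i^--u_i/2,\\
\text{step, one for each }\tau:&\quad M_\tau(u,u^+,u')+K(E+W)-E'.
\end{aligned}$$

Each penalty $g$ is negative for some labels. For the start penalty, take $u=\xi^0$ and $e=0$. For the others, take all $u_i^+=-1$, all $u_i^-=2$, and all remaining coordinates zero. Let $-\kappa_g<0$ be the minimum of $g$ over labels, and define
$$l_g=\frac{1+g/\kappa_g}{L},\qquad \epsilon=\frac1L,$$
where the integer $L$ is large enough that every $l_g\le1$. These losses form a rational language $\Gamma$, which can be computed from the machine.

For a nonempty system $I$, let $\lambda(I)$ be the minimum, over assignments of elements of $\Omega$ to its points, of the largest scaled penalty $g/\kappa_g$ in $I$. We claim that
$$v(I)=(1+\lambda(I))/L.\tag{4}$$
The penalties are convex, so Jensen's inequality gives "$\ge$".

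For "$\le$", draw a single $\theta$ uniformly from $[0,1)$ and round every coordinate $c$ of every point to $\lfloor c+\theta\rfloor$. This preserves expectations, fixes integers, and never reverses the order of two coordinates. Each penalty is an affine function plus terms $|c-c'|$ and $\max\{c-c',0\}$, where $c$ and $c'$ are coordinates or integers. Its expectation after rounding therefore equals its original value. This proves (4).

Consequently, $\epsilon\in\Sigma$ if and only if $\inf_I|\lambda(I)|=0$.

[Tracking the Computation]: Fix a system. A point is *complete* if all $2d$ halving penalties are placed on it. We define inductively when a point *carries* a time:

- A point with a start penalty carries time 0.
- If a complete point $x$ carries $t$, and a step penalty that is correct at time $t$ is placed on $(x,x')$, then $x'$ carries $t+1$.

The system is *faulty* if some point carries two different times, or if some complete point that carries $t$ is the first argument of a step penalty that is not correct at time $t$.

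Consider an assignment under which all penalties of the system are at most $\sigma$, where $\sigma\ge0$. Let $C_0=1$ and $C_{t+1}=1+K(C_t+3d)$. We show by induction that every point carrying $t$ satisfies
$$\|u-\xi^t\|_1\le E+C_t\sigma.\tag{5}$$
For $t=0$, this is the bound on the start penalty.

At a complete point, both $u_i^+-u_i/2$ and $u_i/2-u_i^-$ are at least $-\sigma$. Hence $|u_i^+-u_i/2|\le u_i^+-u_i^-+3\sigma$, and summing gives $\|u^+-u/2\|_1\le W+3d\sigma$. Suppose that this point satisfies (5) and is the first argument of a step penalty for $\tau$, whose value is $g$. Then
$$\begin{aligned}
M_\tau(\xi^t,\xi^t/2,u')&\le M_\tau(u,u^+,u')+3\|u-\xi^t\|_1+2\|u^+-u/2\|_1\\
&\le M_\tau(u,u^+,u')+K\big(\|u-\xi^t\|_1+\|u^+-u/2\|_1\big)\\
&\le g+E'+K(C_t+3d)\sigma .
\end{aligned}\tag{6}$$
If $\tau$ is correct, then (6) and $g\le\sigma$ give (5) for time $t+1$ at the second point. This completes the induction.

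We will also use the following consequence of $E\le u_0/8$, which holds for every real $c$:
$$E\le c/8+|u_0-c|/8.\tag{7}$$

[Halting Machines, Faulty Systems]: Suppose that the machine halts at time $H$, so that all carried times are at most $H$. Let the system be faulty, and let $\sigma$ be as above.

If the fault is an incorrect step at time $t$, then (3), (6), and (7) with $c=2^{-t-1}$ give
$$\tfrac78\,2^{-t-1}\le C_{t+1}\sigma.$$
Suppose instead that a point carries times $t<t'$. Put $c=2^{-t}$ and $c'=2^{-t'}\le c/2$. Adding the two instances of (5), and applying (7) with $c$ and with $c'$, gives
$$2C_H\sigma\ \ge\ \tfrac78\big(|u_0-c|+|u_0-c'|\big)-\tfrac18(c+c')\ \ge\ \tfrac7{16}c-\tfrac3{16}c\ =\ \tfrac14c .$$
In both cases, $\sigma\ge\sigma_0:=2^{-H}/(8C_{H+1})$. Thus every assignment has a penalty of at least $\sigma_0$, and $\lambda(I)\ge\sigma_0/\max_g\kappa_g$.

[Halting Machines, Other Systems]: Let $\eta_0=\eta$ and $\eta_{t+1}=K\eta_t+(2dK+2d+1)\eta$. Choose $\eta>0$ so small that $2d\eta\le1/4$ and $\eta_t\le2^{-t}/8$ for all $t\le H$. This choice does not depend on the system. If the system is not faulty, assign values as follows:

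- At a point that carries $t$, set $u=\xi^t$ and $e=\eta_t-2^{-t}/8$, so that $E=\eta_t$.
- At a point that carries no time, set $u=0$ and $e=-1$, so that $E=-1$.
- At every point, set $u_i^+=u_i/2+\eta$ if the corresponding halving penalty is present, and $u_i^+=-1$ otherwise. Likewise, set $u_i^-=u_i/2-\eta$ if its halving penalty is present, and $u_i^-=2$ otherwise.

All of these values lie in $\Omega$, and every start or halving penalty in the system equals $-\eta$.

Consider a step penalty on $(x,x')$. If $x$ is complete and carries $t$, then the step is correct and $x'$ carries $t+1$. The penalty is at most
$$2d\eta+K(\eta_t+2d\eta)-\eta_{t+1}=-\eta.$$
If $x$ carries no time, then $E=-1$ and $W\le2d\eta$. If $x$ is incomplete, then $E\le1/8$ and $W\le-1+2d\eta$. In both cases $E+W\le-1/2$. Since $M_\tau\le3(d+2)$ and $E'\ge-1$, the penalty is then at most
$$3(d+2)-K/2+1=-1.$$
Hence $\lambda(I)\le-\eta/\max_g\kappa_g$.

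Together with the bound for faulty systems, this shows that $\inf_I|\lambda(I)|>0$. Therefore $\epsilon\notin\Sigma$ whenever the machine halts.

[Non-halting Machines]: Let $I_n$ be the system on $x_0,\ldots,x_n$ in which every point is complete, $x_0$ has a start penalty, and each pair $(x_t,x_{t+1})$ has the step penalty that is correct at time $t$. This system is not faulty. The preceding assignment, with $n$ in place of $H$, shows that $\lambda(I_n)<0$.

Under an optimal assignment, all penalties are thus negative, so (6) applies with $\sigma=0$. For the last step penalty, it gives $|u_0'-2^{-n}|\le g+E'$. By (7), we obtain $g\ge-2^{-n}/8$. Consequently,
$$-\frac{2^{-n}}{8\min_g\kappa_g}\le\lambda(I_n)<0 .$$
Thus $\lambda(I_n)\to0$, and $\epsilon\in\Sigma$.

By Theorem 1, $\epsilon$ is boostable if and only if the machine halts. □

Theorems 2 and 3 together show that the gain from boosting, when it is positive, has no computable positive lower bound in terms of $\Gamma$ and $\epsilon$. Such a bound would supply a target error to which Theorem 2 could be applied.

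## 6 Concluding Remarks

The axioms of [1] single out multiplicative weights and additive aggregation by their form. For finite loss languages, Theorem 1 gives them a justification in terms of performance. If any method improves an error guarantee on all problems, then these two ingredients and a fixed randomized decoder attain the best possible guarantee. The role of the number 1/2 is taken by the spectrum, which may be finite, countably infinite, or a whole interval, and in which membership is undecidable.

Several limits of these results should be kept in mind. We have not treated infinite label sets or losses of unbounded arity. The lower bound in Theorem 1 is a worst case over problems, and it uses targets that restrict the admissible examples, so a particular concept class may allow more. The decoder is fixed before any data are seen, but we do not claim that it can be found efficiently. Finally, Theorem 3 uses rational losses and a label set that depends on the machine. We leave open whether boostability is undecidable for 0-1 losses, or for one fixed language with only $\epsilon$ as the input.
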